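\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ex}{\mathop{\bf E}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\err}{\mathop{\rm err}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Matrix-Free Equilibration\\ with an Optimal Number of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of equilibrating a matrix $A\in\reals^{m\times n}$
that is available only through products with $A$ and $A^T$.
We give a method that, with probability $1-\delta$, brings every row and
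column norm within a factor $1\pm\eps$ of its target.
When $A$ can be equilibrated with scale factors in a fixed range, the method
uses $O(\eps^{-2}\log((m+n)/\delta))$ products, where the guarantee of
Diamond and Boyd gives order $(m+n)\eps^{-3}$.
For square matrices we show that this count is optimal up to a constant
factor, unless it is cheaper to read the whole matrix.
With no bound on the scale factors, the count grows only by logarithmic
factors.
\end{abstract}

\section{Matrix-free equilibration}

A \emph{scaling} of $A\in\reals^{m\times n}$ is a pair of positive diagonal
matrices $D$ and $E$. Fix target norms $\alpha,\beta>0$ with
$m\alpha^2=n\beta^2$. The \emph{error} of the scaling is
\[
\max\left\{\left\||DAE|^2\ones/\alpha^2-\ones\right\|_\infty,\;
\left\||EA^TD|^2\ones/\beta^2-\ones\right\|_\infty\right\},
\]
where $|\cdot|^2$ acts entrywise. This is the worst relative deviation of a
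squared row or column norm of $DAE$ from its target, so a scaling with error
zero equilibrates $A$. A scaling is \emph{$M$-bounded} if its diagonal entries
lie in $[e^{-M},e^M]$. We ask how many products of $A$ or $A^T$ with a vector
are needed to find a scaling with small error. We write $N=m+n$ and assume
exact arithmetic.

When the entries of $A$ are known, this is the matrix scaling problem for
$|A|^2$. It can be solved by the Sinkhorn-Knopp iteration
\cite{SK,AWR,CK,He}, which tolerates inexact sums \cite{vA}, or by
second-order methods \cite{CMTV,ALOW}. Products with a signed matrix $A$ do
not give products with $|A|^2$, however, so a matrix-free method has to work
with noisy estimates of the row and column norms.

Bradley and Murray \cite{BM} proposed methods of this kind, and Diamond and
Boyd \cite{DB} gave the first convergence guarantee. They apply projected
stochastic gradient descent to a convex objective with regularization
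parameter $\gamma$, over $M$-bounded scalings. After $T$ steps the expected
optimality gap is at most $C/(\gamma(T+1))$, where their bound on $C$ is a sum
over all rows and columns and carries a factor $e^{8M}$. To deduce error
$\eps$ one takes $\gamma$ of order $\eps/M$ and a gap of order $\eps^2$. This
gives $T$ of order $N\eps^{-3}$, even when $M$ and all the norms are of order
one.

We know of no later guarantee specific to this problem, but a better one
follows from recent work on stochastic fixed-point equations. For a map that is
nonexpansive in the $\ell_\infty$-norm, Lee \cite{Lee} reaches expected
residual $\eps$ with $O(\kappa/\eps+\kappa\sigma^2\eps^{-3}\log N)$ samples.
Here $\kappa$ is the distance to a fixed point and $\sigma^2$ bounds the mean
squared norm of the noise. The logarithmic Sinkhorn-Knopp map is nonexpansive,
and Gaussian probes estimate it without bias and with $\sigma=O(\log N)$, which
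gives $O(M\eps^{-3}\log^3N)$ products. For general maps in high dimension the
exponent $3$ cannot be improved \cite{DGM}. The exponent $2$ is known when each
sample is itself nonexpansive \cite{Dia}, which fails here because of
cancellation between signed entries.

In this paper we show that if $A$ has an $M$-bounded equilibration, then
\[
O\left(\frac{\log(N/\delta)}{\eps^2}\log^3(2M)+\frac M\eps\right)
\]
products give error $\eps$ with probability $1-\delta$
(Theorem~\ref{thm:main}). For fixed $M$, this is the order of the cost of
estimating the norms of a single given scaling by sampling. We prove a matching
lower bound for all adaptive randomized methods (Theorem~\ref{thm:lower}). Thus
for every fixed $M\ge4$, small $\eps$, and large $n$, the complexity of the
problem for $n\times n$ matrices is
\[
\Theta\left(\min\left\{n,\;\eps^{-2}\log(n/\delta)\right\}\right).
\]
We also give a bound in which $M$ does not appear (Theorem~\ref{thm:all}). It
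covers matrices that can be equilibrated only in the limit, such as triangular
matrices with nonzero diagonal. We do not know whether our dependence on $M$ is
optimal. Our constants are large and have not been tuned, and we make no claim
about practical performance.

\section{Equilibration via monotone equations}

\subsection{The equilibration equations}

Dividing $A$, $\alpha$, and $\beta$ by a common factor, we assume
$\min\{\alpha,\beta\}=1$. We represent the scaling $D=\diag(e^u)$,
$E=\diag(e^v)$ by $x=(2u,2v)\in\reals^N$, and define
\[
K=\begin{bmatrix}0&|A|^2\\ |A^T|^2&0\end{bmatrix},\qquad
w=\begin{bmatrix}\alpha^2\ones\\ \beta^2\ones\end{bmatrix},\qquad
r_i(x)=\frac1{w_i}\sum_{j=1}^NK_{ij}e^{x_i+x_j}.
\]
From now on $\|\cdot\|$ is the $\ell_\infty$-norm, so the error of $x$ is
$\err(x)=\|r(x)-\ones\|$. We put $W=\ones^Tw=2\max\{m,n\}$.
Up to and including Theorem~\ref{thm:reg}, we use only that $K$ is symmetric
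and nonnegative and that $w\ge\ones$. From the definition of $r$,
\begin{equation}\label{e:lip}
|r_i(x)-r_i(y)|\le\left(e^{2\|x-y\|}-1\right)r_i(y).
\end{equation}

The map $r$ is monotone in a strong sense, a form of the complete accretivity
of B\'enilan and Crandall \cite{BC}. This is the structure that a general
nonexpansive map lacks.

\begin{lemma}\label{lem:mono}
If $\phi:\reals\to\reals$ is odd and nondecreasing, then for all $x$ and $y$,
\[
\sum_iw_i\,\phi(x_i-y_i)\,(r_i(x)-r_i(y))\ge0.
\]
\end{lemma}
\begin{proof}
Let $\Delta=x-y$. By symmetry of $K$ the sum equals
\[
\frac12\sum_{i,j}K_{ij}e^{y_i+y_j}\left(e^{\Delta_i+\Delta_j}-1\right)
\left(\phi(\Delta_i)-\phi(-\Delta_j)\right).
\]
The last two factors are both nonnegative if $\Delta_i+\Delta_j\ge0$, and both
nonpositive otherwise.
\end{proof}

We will mostly take $\phi$ to be a hyperbolic sine, and use the following fact.
Let $\ell,\nu>0$, and let $a,t$ be numbers with $at\ge0$, and with $|a|\ge\nu$
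if $|t|\ge\ell$. Then
\begin{equation}\label{e:sinh}
a\sinh t\ge\nu(\cosh t-e^\ell).
\end{equation}
Indeed, the right side is negative when $|t|<\ell$, and otherwise we use
$|\sinh t|\ge\cosh t-1$.

\subsection{Regularized equations}

A \emph{$\lambda$-residual} is a map $G(x)=r(x)-\ones+h(x)$, where
$h(x)=\lambda x-b$ with $\lambda>0$ and $b\in\reals^N$. It has a unique zero
$y$, because $\diag(w)G$ is the gradient of the strongly convex function
$\frac12\sum_{i,j}K_{ij}e^{x_i+x_j}+\sum_iw_i(\lambda x_i^2/2-(1+b_i)x_i)$.
For every $x$ we have
\begin{equation}\label{e:res}
\lambda\|x-y\|\le\|G(x)\|.
\end{equation}
To see this for $x\ne y$, let $\phi(t)$ be the sign of $t$ when
$|t|\ge\|x-y\|$, and zero otherwise. Lemma~\ref{lem:mono} then gives
$\sum_iw_i\phi(x_i-y_i)G_i(x)\ge\lambda\|x-y\|\sum_iw_i|\phi(x_i-y_i)|$.

We write $F(x)=r(x)-\ones+\lambda x$ for the $\lambda$-residual with $b=0$, and
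$x^\star$ for its zero, so that $\err(x^\star)=\lambda\|x^\star\|$. Since
$r(x)-r(x^\star)=F(x)-\lambda(x-x^\star)$, inequality (\ref{e:res}) implies
\begin{equation}\label{e:err}
\err(x)\le\err(x^\star)+2\|F(x)\|.
\end{equation}
The next lemma bounds the first term on the right. The method of
\S\ref{sec:method} makes the second term small.

\begin{lemma}\label{lem:bias}
(a) For every $x$, $\err(x^\star)\le\err(x)+2\lambda\|x\|$.

(b) Suppose $\inf_x\err(x)=0$ and the nonzero entries of $K$ lie in
$[\rho^{-2},\rho^2]$. Let $\ell=\log(4W)$, $\Lambda=\log(4W\rho^2)$, and
$0<\eps\le1$. If $\lambda\le\eps^2/(16\ell\Lambda)$, then
$\err(x^\star)\le\eps$.
\end{lemma}
\begin{proof}
By (\ref{e:res}), $\lambda\|x^\star\|\le\lambda\|x\|+\|F(x)\|$, which gives (a).

For (b), let $P$ be a limit point of the matrices $(K_{ij}e^{x_i+x_j})$ along a
sequence with $\err(x)\to0$. Then $P$ is symmetric and nonnegative, $P\ones=w$,
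and $P_{ij}=0$ whenever $K_{ij}=0$. Write $y=x^\star$ and
$\omega=\lambda\|y\|$, and assume $\omega>0$. Put
\[
Q_{ij}=K_{ij}e^{y_i+y_j},\qquad\theta=2\ell/\|y\|,\qquad
c_i=\cosh\theta y_i,\qquad\Psi=\sum_iw_ic_i.
\]
The equation $F(y)=0$ says that $\lambda w_iy_i=\sum_j(P_{ij}-Q_{ij})$. Using
symmetry and the identity
$\sinh a+\sinh b=\tanh(\frac{a+b}2)(\cosh a+\cosh b)$, we get
\begin{equation}\label{e:test}
\sum_iw_i\lambda y_i\sinh\theta y_i=
\frac12\sum_{i,j}(P_{ij}-Q_{ij})\tanh\left(\frac{\theta(y_i+y_j)}2\right)(c_i+c_j).
\end{equation}
With $t=y_i+y_j$, we claim that
\[
(P_{ij}-Q_{ij})\tanh(\theta t/2)\le(\theta\Lambda/2)(P_{ij}+Q_{ij}+1/W).
\]
This is clear if $K_{ij}=0$ or $|t|\le\Lambda$. Otherwise, if $t>\Lambda$, then
$Q_{ij}\ge4W\ge P_{ij}$ and the left side is nonpositive. If $t<-\Lambda$, the
left side is at most
$(\theta/2)\rho^2|t|e^{-|t|}\le(\theta/2)\rho^2\Lambda e^{-\Lambda}
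\le\theta\Lambda/(2W)$.

Since $Q\ones\le(1+\omega)w$ and $N\le W$, the claim bounds the right side of
(\ref{e:test}) by $(\theta\Lambda/2)(3+\omega)\Psi$. By (\ref{e:sinh}) the left
side is at least $(\omega/2)(\Psi-We^\ell)$. This is at least $\omega\Psi/4$,
because $\Psi\ge e^{2\ell}/2=2We^\ell$. Substituting
$\theta=2\ell\lambda/\omega$ gives
\[
\frac{\omega^2}{3+\omega}\le4\ell\Lambda\lambda\le\frac{\eps^2}{3+\eps},
\]
and so $\omega\le\eps$.
\end{proof}

Part (b) shows that error $\eps$ is attained with
$\|x\|=O(\eps^{-1}\log N\log(N\rho))$. The corresponding bounds in
\cite{CMTV,ALOW} are logarithmic in $1/\eps$ but at least linear in $N$, which
is too large for our purpose.

\section{Multistage stochastic method}\label{sec:method}

The method runs in stages, each of which reduces the distance to the zero of a
residual by a constant factor. Throughout, $0<\delta\le1/4$, and the constants
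in $O(\cdot)$ are absolute.

\subsection{Randomized estimates}

\paragraph{Norms.}
We use the same estimate as \cite{BM,DB}. For vectors $s$ and $s'$ of
independent uniform signs, let
\[
z(x)=\left(|DAEs|^2/\alpha^2,\;|EA^TDs'|^2/\beta^2\right).
\]
One evaluation of $z$, which we call a \emph{sample}, costs two products. From
$\Ex(a^Ts)^2=\|a\|_2^2$ and $\Ex(a^Ts)^4\le3\|a\|_2^4$ we get
\begin{equation}\label{e:mom}
z(x)\ge0,\qquad\Ex z(x)=r(x),\qquad\Ex z_i(x)^2\le3r_i(x)^2.
\end{equation}

\paragraph{Differences.}
In a difference $z(x')-z(x)$ we always use the same signs at both points. With
$t=\|x'-x\|$,
\begin{equation}\label{e:diff}
\Ex(z_i(x')-z_i(x))^2\le3(e^{2t}-1)^2r_i(x)^2.
\end{equation}
Indeed, the difference has the form $((a'-a)^Ts)((a'+a)^Ts)$, where
$\|a\|_2^2=r_i(x)$ and $\|a'\pm a\|_2\le(e^t\pm1)\|a\|_2$. The Cauchy-Schwarz
inequality and the fourth moment bound give (\ref{e:diff}).

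\paragraph{Median of means.}
Suppose the entries of a random vector in $\reals^N$ have standard deviations
$\sigma_i$, and let $\kappa>0$. Take the entrywise median of
$O(\log(N/\delta))$ averages, each of $\lceil4/\kappa^2\rceil$ independent
copies. By the Chebyshev and Hoeffding inequalities, with probability
at least $1-\delta$ every entry $i$ is within $\kappa\sigma_i$ of its mean
\cite{AMS}.

\subsection{Clipped stochastic gradient}

In this subsection $G=r-\ones+h$ is a $\lambda$-residual whose zero $y$
satisfies $\err(y)\le1/2$. We are given $\hat x$ and $d>0$ with
$\|\hat x-y\|\le d$, and we seek a point within $d/8$ of $y$.

\paragraph{Method.}
Let $[\,\cdot\,]$ denote entrywise projection onto $[-1,1]$. Given parameters
$\tau>0$ and $\ell\ge\log(16W/\delta)$, we set
\[
\theta=16\ell/d,\qquad\nu=\lambda d/16,
\]
and take $\lceil96\ell/(\tau\nu)\rceil$ steps of the form
\begin{equation}\label{e:step}
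x^+=x-\theta^{-1}[\tau g].
\end{equation}
The vector $g$, specified below, is computed from fresh samples at each step.
We measure progress by
\[
\Psi(x)=\sum_i\psi_i(x),\qquad\psi_i(x)=w_i\cosh\theta(x_i-y_i).
\]
Clipping is a standard way to handle heavy tails \cite{GDG}. The hyperbolic
cosine potential goes back to Spencer \cite{Spe}, and smooth substitutes for the
$\ell_\infty$-norm are used for stochastic approximation in \cite{CMSS}.

\begin{lemma}\label{lem:step}
Fix $x$ and suppose $\Ex g=r(x)-r(y)+a$, where $a_i(x_i-y_i)\ge0$ for all $i$,
and $|a_i|\ge\nu$ whenever $|x_i-y_i|\ge d/16$. Then
\[
\Ex\Psi(x^+)\le(1-\tau\nu)\Psi(x)+\tau\nu We^\ell
+2\tau^2\sum_i\psi_i(x)\Ex g_i^2.
\]
\end{lemma}
\begin{proof}
For $|c|\le1$, Taylor's theorem gives
$\cosh(t-c)\le\cosh t-c\sinh t+(e/2)c^2\cosh t$. Since
$|\xi-[\xi]|\le\xi^2/4$, it follows that for all real $t$ and $\xi$,
\[
\cosh(t-[\xi])\le\cosh t-\xi\sinh t+2\xi^2\cosh t.
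\]
We take $t=\theta(x_i-y_i)$ and $\xi=\tau g_i$, multiply by $w_i$, sum over
$i$, and take expectations. In the linear term, $r(x)-r(y)$ contributes at most
zero by Lemma~\ref{lem:mono}, and $a$ contributes at most
$-\tau\nu(\Psi(x)-We^\ell)$ by (\ref{e:sinh}).
\end{proof}

The two kinds of stage below share their final argument. Suppose $\tau\nu\le1$,
and suppose a function $V\ge\Psi$ satisfies
\begin{equation}\label{e:drift}
V(x^{\rm init})\le2We^{48\ell},\qquad
\Ex V(x^+)\le(1-\tau\nu/2)V(x)+\tau\nu We^\ell
\end{equation}
at the starting point and at every iterate, respectively. Then the last iterate
has $\Ex V\le2W+2We^\ell\le4We^\ell$. Any point farther than $d/8$ from $y$ has
$V\ge e^{2\ell}/2$. By Markov's inequality, the last iterate is within $d/8$ of
$y$ except with probability at most $8We^{-\ell}\le\delta/2$.

\paragraph{Coarse stage.}
This stage requires that $h$ is known and $\lambda d\le1$. We first use median
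of means to find $\hat r$ with $r(\hat x)/2\le\hat r\le2r(\hat x)$, with failure
probability $\delta/2$. We then run (\ref{e:step}) with
\[
x_i^{\rm init}=\hat x_i-\log\max\{1,\hat r_i/3\},\qquad g=z(x)-\ones+[h(x)],
\]
\[
\tau=\nu/R^3,\qquad R=2000,\qquad\ell=\log(16W/\delta)+\nu d.
\]
The variance of $g_i$ can be of order $r_i(x)^2$, which is as large as $e^{4d}$
at distance $d$ from $y$. The same effect produces the factor $e^{8M}$ in
\cite{DB}. We avoid it by showing that a large $r_i$ corrects itself quickly.

\begin{lemma}\label{lem:coarse}
The coarse stage uses $O((\lambda d)^{-2}\log(W/\delta)+1/\lambda)$ samples, and
with probability at least $1-\delta$ it ends within $d/8$ of $y$.
\end{lemma}
\begin{proof}
Computing $\hat r$ takes $O(\log(W/\delta))$ samples, and there are
$O(\ell/\nu^2)$ steps, which gives the count. Assume $\hat r$ is accurate. By
(\ref{e:lip}), $\hat r_i\le3e^{2d}$, so $\|x^{\rm init}-y\|\le3d$. Since
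$x^{\rm init}\le\hat x$, we also have
$r_i(x^{\rm init})\le r_i(\hat x)/\max\{1,\hat r_i/3\}\le6$.

We have $\Ex g=r(x)-r(y)+a$ with $a=[h(y)+\lambda(x-y)]-h(y)$. Because
$\|h(y)\|=\err(y)\le1/2$, the entry $a_i$ has the sign of $x_i-y_i$, and
$|a_i|\ge\min\{\lambda|x_i-y_i|,1/2\}$. So Lemma~\ref{lem:step} applies.

To control its last term, let $q=\theta/(100\tau)$. Then $q\ge2$, since
$\theta\ge16\nu$. Define
\[
H_i(x)=\psi_i(x)\left(r_i(x)/R\right)^q,\qquad H=\sum_iH_i.
\]
Let $\zeta_i=\min\{z_i(x),1/\tau\}$. From $z_i-2\le g_i\le z_i$ we get
$\tau(\zeta_i-2)\le[\tau g_i]\le\tau\zeta_i$. Thus
$x_j^+-x_j\le(\tau/\theta)(2-\zeta_j)\le2\tau/\theta$ for all $j$, and
\[
r_i(x^+)\le r_i(x)e^{(\tau/\theta)(4-\zeta_i)},\qquad
\psi_i(x^+)\le\psi_i(x)e^{\tau(\zeta_i+2)}.
\]
As $\tau\le1/200$, these give $H_i(x^+)\le H_i(x)\exp(1/20-\zeta_i/200)$.

If $r_i(x)<R$, it follows that $H_i(x^+)\le2\psi_i(x)$. If $r_i(x)\ge R$, then
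(\ref{e:mom}) and the Paley-Zygmund inequality show that $z_i\ge r_i/2$, and
hence $\zeta_i\ge1000$, with probability at least $1/12$. In that case
\[
\Ex H_i(x^+)\le e^{1/20}\,\frac{11+e^{-5}}{12}\,H_i(x)\le0.97H_i(x).
\]
Summing over $i$, we obtain $\Ex H(x^+)\le0.97H(x)+2\Psi(x)$.

Next, $\Ex g_i^2\le3r_i^2+4\le4R^2(1+(r_i/R)^q)$. So the last term in
Lemma~\ref{lem:step} is at most $8R^2\tau^2(\Psi+H)=(\tau\nu/250)(\Psi+H)$.
For $V=\Psi+(\tau\nu/5)H$ we conclude that
\[
\Ex V(x^+)\le\left(1-\tau\nu+\frac{\tau\nu}{250}+\frac{2\tau\nu}5\right)\Psi(x)
+0.99\,\frac{\tau\nu}5H(x)+\tau\nu We^\ell.
\]
Since $\tau\nu/2\le0.01$, this gives the second inequality in (\ref{e:drift}).
The first holds because
$V(x^{\rm init})\le2\Psi(x^{\rm init})\le2We^{3\theta d}$.
\end{proof}

\paragraph{Fine stage.}
This stage requires that $d\le1$, that $\lambda\le1$, and that the vector
$G(\hat x)$ is known. It does not need $h$. We use a control variate, as in
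\cite{JZ}, and run (\ref{e:step}) with
\[
x^{\rm init}=\hat x,\qquad g=z(x)-z(\hat x)+\lambda(x-\hat x)+G(\hat x),
\]
\[
\tau=\nu/(400d)^2,\qquad\ell=\log(16W/\delta).
\]
After each step we project onto the box $\{x:\|x-\hat x\|\le d\}$.

\begin{lemma}\label{lem:fine}
The fine stage uses $O(\lambda^{-2}\log(W/\delta))$ samples, and with
probability at least $1-\delta$ it ends within $d/8$ of $y$.
\end{lemma}
\begin{proof}
The count follows from $\tau\nu=(\lambda/6400)^2$. The box contains $y$, so the
projection does not increase $\Psi$. Since $\Ex g=G(x)-G(y)$,
Lemma~\ref{lem:step} applies with $a=\lambda(x-y)$. From (\ref{e:lip}) and
$e^{2d}-1\le7d$ we get $\|r(\hat x)\|\le12$ and
$\|G(\hat x)\|=\|G(\hat x)-G(y)\|\le12d$. By (\ref{e:diff}), in the box we have
$(\Ex g_i^2)^{1/2}\le(84\sqrt3+1+12)d\le200d$. The last term in
Lemma~\ref{lem:step} is therefore at most $(\tau\nu/2)\Psi(x)$, and
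(\ref{e:drift}) holds with $V=\Psi$.
\end{proof}

\subsection{Recursive regularization}

\paragraph{Method.}
When $\lambda$ is small, it is expensive to approach $x^\star$, but we only need
$\|F(x)\|$ to be small. So after a stage we add more regularization, centered at
the current point. This device is due to Allen-Zhu \cite{AZ}, and is used in the
$\ell_\infty$-norm in \cite{DGM}. In the fine stages we update an estimate of
$r$ by differences, as in \cite{NLST}.

Let $0<\lambda\le1$ and $0<\eps\le\eps'\le1/4$. For integer $k$ put
$d_k=2^{-k}\eps/(40\lambda)$. Let $J$ be a positive integer with $d_J\le1$; we
take the smallest one unless stated otherwise. Define
\[
(\eps_k,\delta_k)=\begin{cases}
\left(2^{-k}\eps/40,\;2^k\delta/8\right)&k<0,\\
\left(\max\{2^{-k/2},1/J\}\,\eps/40,\;\delta/(8J)\right)&0\le k<J,\\
\left(2^{-(k-J)/2}\eps/40,\;2^{-(k-J)}\delta/8\right)&k\ge J,
\end{cases}
\]
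and $\lambda_k=\eps_k/d_k$. The sequence $\lambda_k$ is nondecreasing and equals
$\lambda$ for $k\le0$. We also have $\sum_{k\ge1}\eps_k\le\eps/5$ and
$\sum_k\delta_k\le\delta/2$.

The first stage has index $k_0=-\lceil\log_2(40\eps'/\eps)\rceil$, so that
$\eps'\le\eps_{k_0}\le1/2$. We stop at the smallest $S\ge J$ with
$d_S\le\eps/10$. For $J\le k<S$ we then have $\lambda_k\le1/4$.

\begin{algorithm}[ht]
\caption{Multistage method for the equation $F(x)=0$.}\label{alg:main}
\begin{algorithmic}
\Require $\lambda,\eps,\eps',\delta$; $x^{k_0}=0$ and $h_{k_0}(x)=\lambda x$.
\For{$k=k_0,\ldots,S-1$}
\If{$k<J$}
\State $x^{k+1}\gets$ coarse stage from $x^k$, with $\lambda_k,d_k,\delta_k$
and $h=h_k$.
\Else
\State By median of means, with accuracy $\eps_k/2$ and failure probability
$\delta_k$:
\State \quad if $k=J$, \ $\hat r^k\gets$ estimate of $r(x^k)$;
\State \quad if $k>J$, \ $\hat r^k\gets\hat r^{k-1}+{}$estimate of
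$r(x^k)-r(x^{k-1})$.
\State $x^{k+1}\gets$ fine stage from $x^k$, with $\lambda_k,d_k,\delta_k$ and
$G(x^k)=\hat r^k-\ones+h_k(x^k)$.
\EndIf
\State $h_{k+1}(x)\gets h_k(x)+(\lambda_{k+1}-\lambda_k)(x-x^{k+1})$.
\EndFor
\Ensure $x^S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reg}
Suppose $\err(x^\star)\le\eps'$. With probability at least $1-\delta$,
Algorithm~\ref{alg:main} returns a point with $\|F(x^S)\|\le\eps$. The number of
samples is
\[
O\left(\frac{J^3\log(WJ/\delta)}{\eps^2}+\frac{\log(2\eps'/\eps)}\lambda\right).
\]
\end{theorem}
\begin{proof}
Let $\xi^k=0$ for $k<J$, and $\xi^k=\hat r^k-r(x^k)$ for $k\ge J$. Stage $k$ is
run on the $\lambda_k$-residual $G_k=r-\ones+h_k+\xi^k$, which is fixed before
the stage draws its samples. Let $y^k$ be its zero. We show by induction that,
unless a stage or an estimate fails,
\begin{equation}\label{e:inv}
\|x^k-y^k\|\le d_k,\qquad\|F(y^k)\|\le\eps/2,\qquad\|x^{k+1}-y^k\|\le d_k/8.
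\end{equation}
By (\ref{e:err}), the second inequality gives
$\err(y^k)\le\eps'+\eps\le1/2$. So the first two inequalities imply the third,
by Lemma~\ref{lem:coarse} or~\ref{lem:fine}. They hold for $k=k_0$, since
$y^{k_0}=x^\star$ and $\|x^\star\|\le\eps'/\lambda\le d_{k_0}$.

Now let $k>k_0$, and assume (\ref{e:inv}) for all earlier indices. We first fix
the sample sizes of the estimates. For $k=J$, we have
$\|x^J-y^{J-1}\|\le1$ and so $\|r(x^J)\|\le12$. By (\ref{e:mom}),
$O(\eps^{-2}\log(W/\delta_J))$ samples suffice. For $k>J$, we have
$\|r(x^{k-1})\|\le12$ and $\|x^k-x^{k-1}\|\le3d_k$. By (\ref{e:diff}) the
standard deviations are $O(d_k)$, so $O(\lambda_k^{-2}\log(W/\delta_k))$ samples
suffice. In all cases, barring failure, $\|\xi^k-\xi^{k-1}\|\le\eps_k/2$.

We have $\|x^k-y^{k-1}\|\le d_k/4$ and
\[
G_k(y^{k-1})=(\lambda_k-\lambda_{k-1})(y^{k-1}-x^k)+\xi^k-\xi^{k-1}.
\]
So (\ref{e:res}) gives $\|y^k-y^{k-1}\|\le3d_k/4$, and hence
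$\|x^k-y^k\|\le d_k$. The same bounds at earlier indices give
$\|y^k-x^j\|\le d_j+\sum_{i>j}d_i\le2d_j$ for $j\le k$. Since $G_k(y^k)=0$,
\[
\|F(y^k)\|=\Big\|\xi^k+\sum_{1\le j\le k}(\lambda_j-\lambda_{j-1})(y^k-x^j)\Big\|
\le\frac52\sum_{j\ge1}\eps_j\le\frac\eps2.
\]
This completes the induction. The total probability of failure is at most
$2\sum_k\delta_k\le\delta$. At the end $\|x^S-y^{S-1}\|\le\eps/40$, so by
(\ref{e:lip}), $\|F(x^S)\|\le\eps/2+12\eps/40\le\eps$.

It remains to count samples. For $k<0$, index $k$ costs
$O(4^k\eps^{-2}\log(W/\delta_k)+1/\lambda)$, and there are
$O(\log(2\eps'/\eps))$ such indices. For $0\le k<J$ we have
$\lambda_k\ge2^{k/2}\lambda$, so the cost is
$O(J^2\eps^{-2}\log(WJ/\delta)+2^{-k/2}/\lambda)$. For $k\ge J$ we have
$d_k\le2^{-(k-J)}$, so the cost, including the estimate, is
$O(2^{-(k-J)}\eps^{-2}\log(W/\delta_k))$. Summing over $k$ gives the bound.
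\end{proof}

\paragraph{Number of products.}
When we count products with $A$, we may replace $\log(WJ/\delta)$ by
$\log(N/\delta)$. This is immediate if $J\le N$. If $J>N$, then
$n<J\le d_0\le1/\lambda$, so we can afford to read $A$ with $n$ products and run
the algorithm on the stored copy. We now obtain our main result. It includes
matrices that cannot be equilibrated exactly.

\begin{theorem}\label{thm:main}
Let $M\ge1$, $0\le\bar\eps\le1/8$, and $0<\eps,\delta\le1/4$ be given, and
suppose $A$ has an $M$-bounded scaling with error at most $\bar\eps$. With
probability at least $1-\delta$ we can find a scaling with error at most
$\bar\eps+\eps$, using
\[
O\left(\frac{\log(N/\delta)}{\eps^2}\log^3(2M)
+\frac M\eps\log\left(2+\frac{\bar\eps}\eps\right)\right)
\]
products with $A$ and $A^T$.
\end{theorem}
\begin{proof}
Take $\lambda=\eps/(8M)$. An $M$-bounded scaling has $\|x\|\le2M$, so
Lemma~\ref{lem:bias}(a) gives $\err(x^\star)\le\eps'$ with
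$\eps'=\bar\eps+\eps/2\le1/4$. Apply Theorem~\ref{thm:reg} with accuracy
$\eps/4$. Then $d_0=M/20$, so $J=O(\log(2M))$, and (\ref{e:err}) bounds the
error.
\end{proof}

The scaling returned need not be $M$-bounded, but by (\ref{e:res}) it is
$(3+4\bar\eps/\eps)M$-bounded. We can also dispense with $M$ altogether.

\begin{theorem}\label{thm:all}
Let $\rho\ge1$ and $0<\eps,\delta\le1/4$ be given. Suppose $A$ has scalings of
arbitrarily small error, and its nonzero entries satisfy
$1/\rho\le|A_{ij}|/\min\{\alpha,\beta\}\le\rho$. With probability at least
$1-\delta$ we can find a scaling with error at most $\eps$, using
\[
O\left(\frac1{\eps^2}\left(\log N\,\log(N\rho)
+\log\frac N\delta\,\log^3\frac{\log(N\rho)}\eps\right)\right)
\]
products with $A$ and $A^T$.
\end{theorem}
\begin{proof}
Take $\lambda=\eps^2/(64\ell\Lambda)$, with $\ell$ and $\Lambda$ as in
Lemma~\ref{lem:bias}(b), so that $\err(x^\star)\le\eps/2$. Apply
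Theorem~\ref{thm:reg} with $\eps'=\eps/2$ and accuracy $\eps/4$, and then
(\ref{e:err}). Here $d_0\le\ell\Lambda/\eps$, so
$J=O(\log(\eps^{-1}\log(N\rho)))$.
\end{proof}

\paragraph{Optimality gap.}
We can also compare with \cite{DB} in terms of the objective used there. Let
$m=n$, $\alpha=\beta=1$, $0<\gamma\le1$, and
\[
f(u,v)=\tfrac12\|DAE\|_F^2-\ones^Tu-\ones^Tv
+\tfrac\gamma2\left(\|u\|_2^2+\|v\|_2^2\right),
\]
with no box constraint. Suppose the minimizer of $f$ has error at most $1/4$.
The gradient of $f$ is $F(x)$ with $\lambda=\gamma/2$, so strong convexity gives
$f-\min f\le N\|F(x)\|^2/(2\gamma)$. For $\eps\le\gamma/4$ we have $J=1$, and
Theorem~\ref{thm:reg} uses $O(\eps^{-2}\log(N/\delta))$ samples. Hence, once $T$
exceeds a constant times $\gamma^{-2}\log(N/\delta)$, a budget of $T$ products
gives
\[
f-\min f=O\left(\frac{N\log(N/\delta)}{\gamma T}\right)
\]
with probability at least $1-\delta$. The factor $e^{8M}$ and the dependence on
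the entries of $A$ are gone.

\section{Lower bound}

Our hard instances are block diagonal, with Gaussian blocks. We show that after
too few products, a constant fraction of the rows remain random enough that one
of them misses its target. We need two preliminary facts.

\subsection{Gaussian blocks}

Call $B\in\reals^{k\times k}$ \emph{typical} if it has no zero entries, and every
row and column has squared $\ell_2$-norm at most $2$ and at least $3k/4$ entries
with $B_{ij}^2\ge1/(16k)$. Suppose the entries are IID $\mathcal N(0,1/k)$. Each
satisfies the last inequality with probability at least $4/5$. By Hoeffding's
inequality and the Chernoff bound $\Prob(\chi^2_k>2k)\le(2/e)^{k/2}$, the block
is typical except with probability at most $4ke^{-k/200}$.

Matrices of density above $1/2$ are known to have bounded scalings \cite{He}. We
need the following version, which covers approximate scalings.

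\begin{lemma}\label{lem:dense}
Let $B$ be typical, and let $p,q$ be positive vectors such that the matrix
$(p_iB_{ij}^2q_j)$ has all row and column sums in $[3/4,5/4]$. Then for some
$t>0$, all entries of $tp$ and $q/t$ lie in $[e^{-8},e^8]$.
\end{lemma}
\begin{proof}
Rescale so that $1$ is a median of the entries of $q$. In row $i$, at least $k/4$
columns have both $q_j\ge1$ and $B_{ij}^2\ge1/(16k)$, so $p_i\le80$. The column
sums then give $q_j\ge3/640$.

Fix $j$, and let $I$ be the set of rows with $B_{ij}^2\ge1/(16k)$. The sum of
column $j$ gives $\sum_{i\in I}p_i\le20k/q_j$. The columns $l$ with $q_l\le1$
have total sum at least $3k/8$. Rows outside $I$ contribute at most $5k/16$ to
this total, and rows in $I$ contribute at most
$2\sum_{i\in I}p_i\le40k/q_j$. Hence $q_j\le640$, and the row sums give
$p_i\ge3/5120$.
\end{proof}

Every square matrix with positive entries has a doubly stochastic diagonal
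scaling \cite{SK}. So by Lemma~\ref{lem:dense}, a typical block has a
$4$-bounded scaling with error zero, for $\alpha=\beta=1$.

\begin{lemma}\label{lem:chi}
Let $Y\sim\chi^2_k$ with $k\ge16$, and let $I=[a,a+s]$ with $0<s\le k/8$. Then
$\Prob(Y\notin I)\ge\frac14e^{-25s^2/k}$.
\end{lemma}
\begin{proof}
We may assume $\Prob(Y\in I)\ge3/4$. Chebyshev's inequality gives
$\Prob(Y<k/2)\le1/2$, so $a+s\ge k/2$ and $a\ge k/4$. With $t=1+5s/k$, the
intervals $I$ and $tI$ are disjoint, so $\Prob(tY\notin I)\ge3/4$. The density
of $\mathcal N(0,tI_k)$ with respect to $\mathcal N(0,I_k)$ has second moment
$(1-(t-1)^2)^{-k/2}\le e^{25s^2/k}$, where we use $(t-1)^2\le1/2$. By the
Cauchy-Schwarz inequality, $(3/4)^2\le e^{25s^2/k}\Prob(Y\notin I)$.
\end{proof}

\subsection{Adaptive methods}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0,n_0>0$ for which the following holds. Let
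$n\ge n_0$, $0<\eps\le\eps_0$, $0<\delta\le1/4$, and $\alpha=\beta=1$. Consider a
randomized method that makes at most $T$ adaptively chosen products with $A$ or
$A^T$. Suppose that for every $A\in\reals^{n\times n}$ that has a $4$-bounded
scaling with error zero, it returns a scaling with error at most $\eps$ with
probability at least $1-\delta$. Then
\[
T\ge c\min\left\{n,\;\eps^{-2}\log(n/\delta)\right\}.
\]
\end{theorem}
\begin{proof}
Let $c_0=e^{-32}/1200$ and $\eps_0=(c_0/1000)^{1/2}$. Choose $n_0\ge512^2$ so
that $1000\log(4n)\le n$ for all $n\ge n_0$. If
$c_0\eps^{-2}\log(n/\delta)>n$, we increase $\eps$ and $\delta$ within their
ranges until equality holds, which only weakens the hypothesis. So we may assume
that
\[
k=\lfloor c_0\eps^{-2}\log(n/\delta)\rfloor\le n.
\]
Note that $k\ge400\log(n/\delta)$. It suffices to derive a contradiction from
$T\le k/4$.

Let $A$ be block diagonal, with $\lfloor n/k\rfloor$ independent $k\times k$
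blocks having IID $\mathcal N(0,1/k)$ entries, and an identity block in the
remaining rows. All random blocks are typical except with probability at most
$4ne^{-k/200}\le\delta$. Call an output \emph{admissible} if, on each random
block, the diagonals $p$ of $D^2$ and $q$ of $E^2$ satisfy the conclusion of
Lemma~\ref{lem:dense}. By that lemma, with probability at least $1-2\delta$ the
output is admissible and has error at most $\eps$.

Now condition on the random choices of the method and on all the answers it
receives. This fixes the output. Suppose it is admissible, and rescale it on
each block so that $p$ and $q$ lie in $[e^{-8},e^8]$, which does not change
$DAE$. We describe the conditional law of $A$ by a standard argument
(see \cite{SER}). Each product reveals one product with each block or its
transpose. It is a linear function of the block, determined by the earlier
answers, and orthogonal components of an isotropic Gaussian are independent. By
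induction on the number of products, the blocks remain independent, and each has
the law of
\[
B_0+PZQ.
\]
Here $B_0$ is fixed, $Z$ has IID $\mathcal N(0,1/k)$ entries, and $P$ and $Q$
project onto the orthogonal complements of the left and right query vectors,
restricted to the block. Both have rank at least $3k/4$.

We reveal $\lceil k/4\rceil$ rows of each block, one at a time. Revealing a row
is one more left product with that block alone. It preserves the form above and
lowers the rank of $P$ by at most one. So before each row is chosen, $P$ has
rank at least $k/2$, and we can choose $i$ with $\sigma^2=P_{ii}\ge1/2$. Given
everything revealed so far, row $i$ has the law of $(\mu+\sigma Qg)/\sqrt k$,
with $\mu$ fixed and $g\sim\mathcal N(0,I_k)$. The scaled row meets its target
exactly when
\[
X(g)=(\mu+\sigma Qg)^T\diag(q)(\mu+\sigma Qg)
\]
lies in a fixed interval of length $2\eps k/p_i\le2e^8\eps k$.

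If $X(g)$ and $X(-g)$ both lie in this interval, so does their average,
\[
\mu^T\diag(q)\mu+\sigma^2(Qg)^T\diag(q)(Qg).
\]
The direction of $Qg$ is independent of $Y=\|Qg\|_2^2$, and
$Y\sim\chi^2_{k'}$ with $k'\ge3k/4$. Given the direction, the second term is $Y$
times a constant that is at least $e^{-8}/2$. So $Y$ must lie in a fixed interval
of length $s=4e^{16}\eps k\le k'/8$. Since $g$ and $-g$ have the same law,
Lemma~\ref{lem:chi} shows that the row misses its target with conditional
probability at least
\[
\tfrac18e^{-25s^2/k'}\ge\tfrac18e^{-\eps^2k/(2c_0)}\ge\tfrac18\sqrt{\delta/n}.
\]
We reveal at least $(k/4)\lfloor n/k\rfloor\ge n/8$ rows. The probability that
all of them meet their targets is therefore at most
$\exp(-\sqrt{n\delta}/64)\le e^{-8\delta}<1-2\delta$. This holds for every
admissible output, which is a contradiction.
\end{proof}

Since $n$ products reveal $A$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree
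up to a constant factor, simultaneously in $n$, $\eps$, and $\delta$, for every
fixed $M\ge4$.

\section{Variants}

Lemma~\ref{lem:bias} and Theorem~\ref{thm:reg} hold for any symmetric
nonnegative $K$, any $w\ge\ones$ with $W=\ones^Tw$, and any estimate $z$
satisfying (\ref{e:mom}) and (\ref{e:diff}). We can always arrange $w\ge\ones$
by dividing $K$ and $w$ by $\min_iw_i$. This covers the first three variants
below, which were posed in \cite{DB}.

\paragraph{Symmetric scaling.}
For symmetric $A$ and the constraint $D=E$, take $K=|A|^2$, $w=\alpha^2\ones$,
$x=2u$, and $z=|DADs|^2/\alpha^2$.

\paragraph{Prescribed norms.}
To give each row and column its own target norm, let $w$ be the vector of
squared targets. In the definition of $z$, divide entry $i$ by $w_i$.

\paragraph{Block scaling.}
Suppose $D$ and $E$ must be constant on given blocks of rows and columns.
Replace $|A|^2$ by the matrix of squared Frobenius norms of the blocks of $A$,
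sum $w$ over each block, and average $z$ over each block. Minkowski's inequality
shows that (\ref{e:mom}) and (\ref{e:diff}) still hold.

\paragraph{Other norms.}
The method also equilibrates a signed matrix in the $\ell_p$-norm, for fixed
$0<p<2$. Build $K$ from $|A|^p$, take $w=(\alpha^p\ones,\beta^p\ones)$ and
$x=(pu,pv)$, and measure the error in the $p$th powers of the norms. If $s$ has
IID entries with the law of a symmetric $p$-stable variable $Z$, then $a^Ts$ has
the law of $\|a\|_pZ$ \cite{Ind}. With three independent such vectors, the
geometric mean estimate of Li \cite{Li},
\[
\prod_{l=1}^3\frac{|a^Ts^{(l)}|^{p/3}}{\Ex|Z|^{p/3}},
\]
is nonnegative and unbiased for $\|a\|_p^p$. Its relative variance is a finite
constant, because $2p/3<p$. So an average of a number of copies depending only
on $p$ satisfies (\ref{e:mom}).

Property (\ref{e:diff}) is used only in the fine stages, which we avoid by
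choosing $J=\lceil\log_2(2/\lambda)\rceil$, so that $S=J$. If $A$ has an
$M$-bounded $\ell_p$ equilibration, the proof of Theorem~\ref{thm:main} then
gives error $\eps$ with probability at least $1-\delta$ from
$O(\eps^{-2}J^3\log(NJ/\delta)+M/\eps)$ products. Here $J=O(\log(M/\eps))$, and
the constant depends on $p$.

\end{document}
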